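\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{\bf Estimating hidden population size on Chung--Lu networks without degrees and under random coupon noncompliance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study what the coupon log of a single respondent-driven sampling survey, which records who recruited whom and when, reveals about the population size $N$. The network is a sparse Chung--Lu graph whose expected degrees have an unknown law on a known compact subinterval of $(0,\infty)$. Each participant approaches an unobserved personal fraction of their neighbours, independent of their expected degree. Coupons are lost with an unknown probability, and contact delays share an unknown density on the period for which coupons are valid. For a supercritical survey with at least two coupons per participant and a slowly growing number of seeds, we construct an estimator that uses no degrees and is consistent whenever the sample size satisfies $n/N^{2/3}\to\infty$. This order is necessary. Under full compliance, and when $n\log^5n=o(N)$, we obtain confidence intervals of optimal order for the reciprocal of the number of non-isolated members. By contrast, if participants recruit in turn and only their ordered coupon counts are kept, no fixed number of coupons permits consistent estimation throughout the model when $n\le N^{1-\epsilon}$.
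\end{abstract}

\noindent{\it Keywords:} chain-referral sampling; identifiability; minimum distance estimation; random graphs; respondent-driven sampling; unobserved heterogeneity.

\section{Introduction}

\textit{Respondent-driven sampling} (RDS) reaches a population that has no sampling frame by letting its members recruit one another \citep{Hec97}. A few \textit{seeds} are interviewed and given \textit{coupons} to pass to their \textit{neighbours} in the social network, and whoever redeems a coupon receives coupons in turn. Since recruiters are paid for their recruits, surveys keep a log of who recruited whom and when. They also ask for each participant's number of neighbours, or \textit{degree}, but the answers are often inaccurate \citep{McL24}.

The size $N$ of the population is needed for planning services, and it is an input to current estimators of prevalence \citep{Gil11,Fel26}. Most ways of estimating it from one survey start from reported degrees. Following \citet{BNW92}, \citet{HGM14} fit a Bayesian model to the decline of degrees along the sample. \citet{McL24} add a measurement error model that combines the reported degree with information on recruitment. \citet{CWH18} combine degrees with an Erd\H{o}s--R\'enyi graph and the exponential waiting times of \citet{Cra16}. \citet{BRF17} prove consistency and asymptotic normality in a counting process model with observed degree classes and a number of seeds proportional to $N$. \citet{KLFD18} also collect hashed identifiers of participants' neighbours.

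\citet{Yau24} observed that the coupons themselves measure the network. Suppose that recruiters use every available neighbour until their coupons run out, and that every accepted coupon is redeemed. Then a participant's number of recruits is a censored count of their unrecruited neighbours, and on an Erd\H{o}s--R\'enyi graph these counts give a likelihood for $N$ that involves no degrees. When the two coupon policies fail, those authors argue that $N$ is not identifiable, and they report bounds computed from the degrees. Both policies failed in their Montr\'eal data. The point estimate there was 6683, against external estimates above 57000, and the bounds differed by a factor of more than fifteen. This raises the question of whether coupons can determine $N$ at all when the network is heterogeneous and neither policy holds.

We show that they can, provided the violations are random and the redemption times are used. The network is a sparse Chung--Lu graph with an arbitrary unknown law of expected degrees between known positive bounds. Individual recruiting effort has an arbitrary unknown law and is independent of expected degree. Coupons are lost with an unknown probability, and contact delays have a common unknown density. Neither degrees, efforts nor losses are observed. In a supercritical survey with a growing number of seeds, two coupons per participant suffice to estimate $N$ consistently once $n/N^{2/3}\to\infty$ (Theorem~\ref{th:cons}). The same order is necessary even if everything except $N$ is known (Theorem~\ref{th:lower}), so these unknown features do not raise the threshold. Under full compliance and for $n\log^5n=o(N)$, we give confidence intervals of optimal order for the reciprocal of the number of non-isolated members (Theorem~\ref{th:clt}). Ordered counts from a survey run wave by wave cannot replace the log: with unknown heterogeneity they do not determine $N$ when $n\le N^{1-\epsilon}$ (Theorem~\ref{th:counts}).

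The argument draws on three ideas from other fields. Repeated events from one individual separate a common time profile from a latent individual rate, as in recurrent event analysis \citep{WQC01} and in auctions with an unknown number of bidders \citep{Son04}. Individuals with high rates leave a population first \citep{VMS79}. Finally, depletion of susceptibles shortens the generation intervals of an epidemic \citep{KLR08}. We show that, because ties are reciprocal, these effects together determine $N$.

Section~\ref{sec:design} describes the sampling design. Section~\ref{sec:method} gives the model, the estimators and their properties, and Section~\ref{sec:limits} gives the two impossibility results. Proofs follow the Discussion.

\section{Sampling design}\label{sec:design}

The population consists of $s$ seeds and $N$ further members, who together form the vertices of an undirected simple graph $G$. The investigator fixes a number of coupons $C\ge2$, a period $A<\infty$ for which coupons are valid, and a target of $n\le N$ recruits.
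\begin{itemize}
\item Step 1. The seeds enter the study at time zero. Every participant receives $C$ coupons on entry.
\item Step 2. During the next $A$ units of time, the participant contacts some of their neighbours, once each. If the participant still holds a coupon and the neighbour has not entered the study, a coupon is handed over. It is then either redeemed at once, so that the neighbour enters, or lost. A neighbour who loses a coupon can still be recruited by someone else.
\item Step 3. The survey ends at the $n$th recruitment, or earlier if no valid coupon remains.
\end{itemize}

\begin{defi}{\bf (The coupon log).}
Number the recruits, excluding seeds, in order of entry. The coupon log consists of their entry times $t_1<t_2<\cdots$ and the recruiter of each.
\end{defi}

The log is all that we observe. Let $R(t)$ be the number of recruits by time $t$, with $R(t)=0$ for $t\le0$. Let $Z_i(a)$ be the number of people recruited by recruit $i$ during $[t_i,t_i+a]$. The first $m=R(t_n-A)$ recruits are followed until their coupons expire. Our estimators may be defined arbitrarily if the sample size they use is not reached or if $m<2$.

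\section{Methodology}\label{sec:method}

\subsection{Model assumptions}

\begin{assum}{\bf (Heterogeneous random graph).}\label{as:graph}
The $N$ members have independent weights $w_j$ from an unknown law $P$ on $[1/B,B]$, where $B>1$ is known. The seeds have fixed weights in the same interval. Put $L=N\int w\,dP$. Given the weights, pairs $\{j,k\}$ are linked independently with probabilities $w_jw_k/L$.
\end{assum}

This is the model of \citet{CL02}, in which $w_j$ is asymptotically the expected degree of $j$. A point mass $P$ gives the sparse Erd\H{o}s--R\'enyi graph.

\begin{assum}{\bf (Random coupon distribution).}\label{as:effort}
The $N$ members have efforts $V_j$ drawn from an unknown law $\nu$ on $[0,1]$, independently of each other, of the weights and of $G$. The seeds have fixed efforts in $[1/B,1]$. After entering, $j$ contacts each neighbour with probability $V_j$, following a delay with unknown absolutely continuous distribution function $F$ on $[0,A]$. Given the graph, weights and efforts, all these decisions and delays are independent.
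\end{assum}

\begin{assum}{\bf (Random coupon loss).}\label{as:loss}
Each coupon handed over is redeemed with unknown probability $\pi$, independently of everything else.
\end{assum}

We call the case $V_j\equiv1$, $\pi=1$ \textit{full compliance}. It corresponds to the two coupon policies of \citet{Yau24}. An atom of $\nu$ at zero represents participants who never try to recruit.

Let $Q(dw)\propto wP(dw)$ be the size-biased weight law. Take $W\sim Q$ and $V\sim\nu$ independent, and write
\[
X=VW,\qquad \mu=\E W,\qquad \beta=1/L,\qquad h(z)=\E\min\{C,\Poi(z)\}.
\]
Then $N=\E(W^{-1})/\beta$. Early in the survey, the mean of $Z_i(a)$ is close to $M(a)=\pi\,\E h\{XF(a)\}$.

\begin{assum}{\bf (Growth of the survey).}\label{as:growth}
The survey is supercritical, that is, $M(A)>1$. The number of seeds satisfies $s\to\infty$ and $s\le\sqrt n$.
\end{assum}

The growth rate $\alpha>0$ is defined by $\int_0^Ae^{-\alpha a}\,dM(a)=1$. In all limits $n,N\to\infty$, while $A$, $B$, $C$ and the unknown nuisance parameter $\eta=(Q,\nu,\pi,F)$ stay fixed.

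\subsection{Working model and estimator}

Let $\psi(x)=\E e^{-xW}$, let $\sigma$ be the inverse of $x\mapsto\int_0^x\psi$, and put $\chi=\psi\circ\sigma$. After $i$ recruitments, about a fraction $\chi(\beta i)$ of the total weight remains unrecruited. Define
\[
\tau_i=\sigma(\beta i),\qquad
\Lambda_i(a)=\int_0^a\chi\{\beta R(t_i+t)\}\,dF(t),\qquad
Q_\tau(dw)=\frac{e^{-\tau w}Q(dw)}{\psi(\tau)}.
\]
Take the first $C$ points of a unit rate Poisson process and retain each with probability $\pi$. Let $\Xi(z)$ be the number of retained points in $[0,z]$.

\begin{defi}{\bf (The working model).}
Draw $W_i\sim Q_{\tau_i}$, $V_i\sim\nu$ and copies $\Xi_i$ of $\Xi$ for $i\le n$, all independently, and put $X_i=V_iW_i$. Recruit $i$ brings in new participants according to
\[
Z_i(a)=\Xi_i\{X_i\Lambda_i(a)\}.
\]
Seeds behave in the same way, with their own weights and efforts.
\end{defi}

This determines the log recursively, because $\Lambda_i(a)$ depends only on entries before time $t_i+a$.

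\begin{prop}{\bf (Validity of the working model).}\label{pr:tv}
Under Assumptions \ref{as:graph}--\ref{as:loss}, if $s\le n=o(N)$, the total variation distance between the law of the coupon log and its law in the working model tends to zero.
\end{prop}

For a function $H$ on $\{0,\dots,C\}^3$ and $0\le x_1\le x_2\le x_3\le1$, let
\[
\Phi(H;\tau,x_1,x_2,x_3)=\E\big[e^{-\tau W}H\{\Xi(Xx_1),\Xi(Xx_2),\Xi(Xx_3)\}\big]/\psi(\tau),
\]
with $\Xi$ independent of $(V,W)$. Let $\omega=(H,a,b)$ range over functions $H$ with values in $[0,1]$ and times $0\le a\le b\le A$. We compare observed and fitted values,
\[
I_i(\omega)=H\{Z_i(a),Z_i(b),Z_i(A)\},\qquad
p_i(\omega;\beta,\eta)=\Phi\{H;\tau_i,\Lambda_i(a),\Lambda_i(b),\Lambda_i(A)\},
\]
through the distance
\[
\Delta(\beta,\eta)=\max_{k\le m}\,\sup_\omega\Big|\sum_{i\le k}\{I_i(\omega)-p_i(\omega;\beta,\eta)\}\Big|.
\]
For each candidate $(\beta,\eta)$, this is a function of the log alone.

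Let $\mathcal H$ be the set of all $\eta$ allowed by Assumptions \ref{as:graph}--\ref{as:loss} with $\pi\,\E h(X)\ge1$, and put $\delta=(\log n)^{-5}$. Choose $(\tilde\beta,\tilde\eta)\in[0,\delta/n]\times\mathcal H$ at which $\Delta$ is within $1$ of its infimum over this set. Searching a countable dense subset makes the choice measurable. Define
\[
\tilde N_n=\tilde\beta^{-1}\int w^{-1}\,d\tilde Q(w)\in(0,\infty].
\]
The restriction on $\tilde\beta$ presumes a small sampling fraction. To cover large fractions, we also compute $\tilde N_{n'}$ from the log up to recruit $n'=\lfloor n/\log^6n\rfloor$. The estimator is
\[
\hat N=\begin{cases}\tilde N_{n'}&\text{if }\tilde N_{n'}\le n^{5/4},\\ \tilde N_n&\text{otherwise.}\end{cases}
\]

\subsection{Inference for the population size}

The sample grows exponentially, so $R(t_i+t)\approx ie^{\alpha t}$. This suggests the following first order description of recruit $i$, with $y=\beta i$. Put
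\[
J(a)=\int_0^ae^{\alpha t}\,dF(t),\qquad F_y=F-y\mu J.
\]
Let $p(\omega;\eta)$ and $\dot p(\omega;\eta)$ be the value and the derivative at $y=0$ of
\[
y\longmapsto\Phi\{H;y,F_y(a),F_y(b),F_y(A)\}.
\]
Here $\alpha$ is always the true growth rate, even when $\eta$ is replaced by a candidate, because the fitted values use the observed $R$. The average of the $I_i$ estimates $p$, and their linear trend in $i$ estimates $\beta\dot p$. The next result says that these two functions determine $N$.

\begin{prop}{\bf (Identification of $N$).}\label{pr:id}
Let $\eta,\eta_k\in\mathcal H$, and let $r_k,r_k^*\in[0,1]$. Suppose that for every $\omega$,
\[
p(\omega;\eta_k)\to p(\omega;\eta),\qquad r_k^*\,\dot p(\omega;\eta_k)-r_k\,\dot p(\omega;\eta)\to0 .
\]
Then $r_k^*/\int w^{-1}dQ_k-r_k/\int w^{-1}dQ\to0$.
\end{prop}

The proof shows where the information lies. Single redemptions and pairs of redemptions determine $F$, $\pi$ and the law of $X$. The shortening of delays during the survey determines $\beta\mu$. Once this effect is removed, the remaining trend determines $\beta\,\E(WX^z)$ for all large $z$. Effort cancels from the ratio
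\begin{equation}\label{eq:mellin}
\frac{\beta\,\E(WX^z)}{\E X^z}=\frac{\beta\,\E W^{z+1}}{\E W^z}.
\end{equation}
The right side is analytic in $z\in\mathbb R$, and it equals $1/N$ at $z=-1$.

\begin{theor}{\bf (Consistency without degrees or compliance).}\label{th:cons}
Suppose that $C\ge2$ and Assumptions \ref{as:graph}--\ref{as:growth} hold. If $n/N^{2/3}\to\infty$, then $\hat N/N\to1$ in probability.
\end{theor}

Counting members who have no ties requires extrapolation, even under full compliance. For confidence intervals we therefore consider the number $N_+$ of the $N$ members who have at least one neighbour. It is close to $L\int_0^1\psi$.

Assume full compliance, and choose $(\tilde\beta,\tilde\eta)$ as before among candidates with $V\equiv1$ and $\pi=1$. Write $q_0=\psi(1)$, $q_1=-\psi'(1)$ and $c_i=\{i-(m+1)/2\}/m$, and define
\begin{align*}
T(\beta,\eta)&=\sum_{i\le m}c_i\Big[\one\{Z_i(A)=0\}-\frac{\psi\{\tau_i+\Lambda_i(A)\}}{\psi(\tau_i)}\Big],\\
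\Gamma(\eta)&=\sum_{i\le m}c_i\Big[(\mu q_0-q_1)\,i+\mu q_1\int_0^AR(t_i+t)\,dF(t)\Big].
\end{align*}
One Newton step gives an estimator of $1/N_+$ and a standard error,
\[
\hat\theta=\frac{\tilde\beta+T(\tilde\beta,\tilde\eta)/\Gamma(\tilde\eta)}{\int_0^1\tilde\psi},\qquad
\mathrm{se}=\frac{\{m\,\tilde q_0(1-\tilde q_0)/12\}^{1/2}}{|\Gamma(\tilde\eta)|\int_0^1\tilde\psi}.
\]

\begin{theor}{\bf (Asymptotic normality under full compliance).}\label{th:clt}
Suppose that $C\ge2$, that Assumptions \ref{as:graph}--\ref{as:growth} hold with full compliance, and that $n\log^5n=o(N)$. Put $\gamma=\mu q_0+q_1\{\mu J(A)-1\}$. Then $\gamma>0$,
\[
\frac{\hat\theta-1/N_+}{\mathrm{se}}\xrightarrow{\ \mathcal D\ }\mathcal N(0,1),
\qquad
n^{3/2}\,\mathrm{se}\xrightarrow{\ \Pp\ }\frac{\{12\,q_0(1-q_0)\}^{1/2}\,e^{3\alpha A/2}}{\gamma\int_0^1\psi}.
\]
\end{theor}

Inverting $\hat\theta\pm1.96\,\mathrm{se}$ gives an asymptotic 95\% interval for $N_+$, which is unbounded above when the lower limit is not positive. The interval is valid on both sides of the threshold $N^{2/3}$. Above the threshold, its relative length has order $N/n^{3/2}$.

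\section{Limits of estimation from coupons}\label{sec:limits}

In this section, populations under comparison have the same seeds and the same target $n$.

\begin{theor}{\bf (Optimality of the threshold and the rate).}\label{th:lower}
Fix $\eta$, and suppose that Assumptions \ref{as:graph}--\ref{as:growth} hold. There is a constant $K$ such that, if $n=o(N)$ and $n=o(N^*)$, the laws of the log under the sizes $N$ and $N^*$ have total variation distance at most
\[
Kn^{3/2}\,|1/N-1/N^*|+o(1).
\]
Consequently the following hold for all sufficiently small $\epsilon>0$, even if $\eta$ is known.
\begin{itemize}
\item[(i)] If $n=O(N^{2/3})$, no estimator of the size is consistent in ratio under both $N$ and $N^*=\lceil(1+\epsilon)N\rceil$.
\item[(ii)] If $n=o(N)$, no estimator of $1/N_+$ has error $o_\Pp(n^{-3/2})$ under both $N$ and $N^*=\lceil(1/N+\epsilon n^{-3/2})^{-1}\rceil$.
\end{itemize}
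\end{theor}

Now consider a survey run wave by wave. Participants take turns in order of entry, seeds first, and each carries out Step 2 during their own turn. Only the number of recruits from each turn is recorded. These ordered counts determine the recruitment forest and the order of entry, and they are the data used in the likelihood of \citet{Yau24}.

\begin{theor}{\bf (Ordered counts do not determine $N$).}\label{th:counts}
Consider this design under Assumptions \ref{as:graph}--\ref{as:growth}, with full compliance and any fixed $C\ge2$. Suppose that $P$ dominates a positive multiple of Lebesgue measure on some interval. For every $\epsilon>0$ there are a weight law $P^*$ satisfying the same assumptions and a positive constant $\kappa\ne1$ with the following property. If $n\le N^{1-\epsilon}$, the laws of the ordered counts under $(N,P)$ and $(\lfloor\kappa N\rfloor,P^*)$ have total variation distance tending to zero. No estimator of $N$, or of $N_+$, is consistent in ratio under both.
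\end{theor}

\section{Discussion}

Within the model studied here, the record that an RDS survey keeps in order to pay its recruiters is enough to estimate the population size. Reported degrees are not needed, and random violations of either coupon policy leave $N$ identifiable. This does not conflict with the bounds of \citet{Yau24}, which place no probability model on the violations.

The assumptions that remain are substantial. The graph has no homophily or clustering, effort is independent of expected degree, and all ties share one delay law that does not change with calendar time. The lower bound on weights excludes a large group of almost invisible members, a familiar obstacle in capture--recapture studies \citep{Lin03}. Theorem~\ref{th:cons} gives no rate. Its proof uses Laplace inversion and analytic continuation, so convergence may be slow when effort is unknown. We have not studied the computation of the minimum distance fit or its performance in finite samples.

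\appendix
\bigskip
\begin{center}{\large\bf APPENDIX: PROOFS}\end{center}

Throughout, $K$ denotes constants depending only on $A$, $B$, $C$ and the true $\eta$. We have $\sigma'=1/\chi$, and $-\chi'(y)$ is the mean of $Q_{\sigma(y)}$. Hence $\chi$ is decreasing, $\chi'(0)=-\mu$ and $1-By\le\chi(y)\le1$. On $[0,1/(2B)]$, the first two derivatives of $\sigma$ and $\chi$ are bounded uniformly in $Q$. The laws $Q_\tau$ form an exponential family with variances at most $B^2$, so
\begin{equation}\label{eq:klq}
\KL(Q_x,Q_y)\le B^2(x-y)^2.
\end{equation}
We also use the following consequence of the likelihood formula of \citet{Jac75}. Suppose that two multivariate point processes, observed up to a stopping time, have intensities $\lambda_e$ and $\lambda_e^*$, with bounded ratios $u_e=\lambda_e/\lambda_e^*$ and bounded total integrated intensity. Then
\begin{equation}\label{eq:klp}
\KL=\E\int\sum_e\lambda_e^*\,(u_e\log u_e-u_e+1)\,dt\le\E\int\sum_e\lambda^*_e\,(u_e-1)^2\,dt,
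\end{equation}
where expectations are under the first process.

\section{Proof of Proposition \ref{pr:tv}}

\textit{Successive sampling.} Order the $N$ members by drawing them without replacement with probabilities proportional to weight. As in \citet{Gor83}, this is the order of independent exponential keys with rates $w_j$. Unconditionally the keys are independent with distribution function $\bar w\int_0^x\psi$, where $\bar w=\int w\,dP$. The $i$th smallest key is therefore $\hat\tau_i=\sigma(U_{(i)}/\bar w)$, where the $U_{(i)}$ are uniform order statistics. Since $\tau_i=\sigma\{i/(N\bar w)\}$ and $\E(U_{(i)}-i/N)^2\le Ki/N^2$,
\[
\sum_{i\le n}(\hat\tau_i-\tau_i)^2=O_\Pp(n^2/N^2)=o_\Pp(1).
\]
Given the keys, the weights $\hat W_i$ in order of selection are independent with laws $Q_{\hat\tau_i}$. By \eqref{eq:klq} and Pinsker's inequality, the law of $(\hat W_i)_{i\le n}$ is within $o(1)$ in total variation of that of $(W_i)_{i\le n}$.

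Let $S_k$ be the total weight left after $k$ draws. We have $S_0=L+O_\Pp(\sqrt N)$, and
\[
\sum_{i\le k}\E W_i=-\sum_{i\le k}\chi'(\beta i)=L\{1-\chi(\beta k)\}+O(1).
\]
Kolmogorov's inequality for the $W_i$ now gives
\begin{equation}\label{eq:remain}
\max_{k\le n}|S_k-L\chi(\beta k)|=O_\Pp(\sqrt N).
\end{equation}

\textit{Comparison of intensities.} Condition on all weights and efforts, and record each hand-over and its outcome. Suppose that participant $j$ entered $a\le A$ time units ago and holds a coupon, and that $k$ is unrecruited and has not received a coupon from $j$. All that the past reveals about this pair is that no contact has occurred. A hand-over from $j$ to $k$ therefore has intensity
\[
\lambda_{jk}=\frac{\varrho F'(a)}{1-\varrho F(a)},\qquad \varrho=V_jw_jw_k/L.
\]
Define an intermediate process with the same redemption probability, in which such a participant $j$ hands a coupon to each unrecruited $k$ with intensity
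\[
\lambda_{jk}^*=V_jw_jF'(a)\,\chi(\beta R)\,w_k/S .
\]
Here $R$ is the current number of recruits and $S$ is the current unrecruited weight. In this process recruits arrive in successive sampling order, and $j$ hands out coupons at total rate $V_jw_jF'(a)\chi(\beta R)$. Its log is thus that of the working model with $\hat W_i$ in place of $W_i$. It remains to compare the true and intermediate processes.

Put $\epsilon=(nN)^{-1/4}$, and stop both processes as soon as $|S-L\chi(\beta R)|>\epsilon L$. By \eqref{eq:remain}, this happens with probability $o(1)$ in the intermediate process. Before stopping, $\lambda_{jk}/\lambda^*_{jk}=1+O(\epsilon)$, except for the at most $C$ people who have already lost a coupon from $j$. For them the ratio is zero, and they carry a fraction $O(1/N)$ of $\sum_k\lambda^*_{jk}$. Each participant has integrated intensity $\int\sum_k\lambda^*_{jk}\,dt\le B$. By \eqref{eq:klp}, the divergence between the stopped processes is at most $K(n+s)(\epsilon^2+1/N)$, which tends to zero. Pinsker's inequality completes the proof. \qed

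The proof applies equally to the wave by wave design, with $a$ and $\Lambda_i$ measured from the start of the participant's turn.

\section{Three lemmas on the working model}\label{app:lemmas}

In this section we assume $n\log^5n=o(N)$, so that $n\beta=o(\delta)$. Of the seeds we require only $s\to\infty$ and $s=o(n)$. The results therefore also apply with $n'$ in place of $n$. For deterministic $x\in[0,1]^3$, let $\xi_i(H,x)$ be
\[
H\{\Xi_i(X_ix_1),\Xi_i(X_ix_2),\Xi_i(X_ix_3)\}
\]
minus its expectation. These processes are independent over $i$. The arguments $\Lambda_i(a)$ at which we need them depend on the whole survey, but they are nonincreasing in $i$. We therefore bound the sums uniformly over monotone sequences.

\begin{lemma}{\bf (Monotone arguments).}\label{le:chain}
Let $\ell=\ell_n\in[1/n,1]$. Uniformly over $k\le n$, functions $H$ with values in $[0,1]$, points $x\in[0,1]^3$, and coordinatewise nonincreasing sequences $(y_i)$ in $[0,1]^3$ with $\|y_i-x\|_\infty\le\ell$,
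\begin{align}
\sum_{i\le k}\xi_i(H,x)&=O_\Pp(\sqrt n),\label{eq:vc}\\
\sum_{i\le k}\{\xi_i(H,y_i)-\xi_i(H,x)\}&=O_\Pp(\sqrt{n\ell}\,\log^2n).\label{eq:chain}
\end{align}
\end{lemma}

\begin{proof}
By linearity we may fix $H$ to be the indicator of one point, and we drop it from the notation. Form a vector from $i$ and the at most $C$ jump locations of $\Xi_i(X_i\,\cdot)$ in $[0,1]$, setting missing locations equal to $2$. Before centring, the sum in \eqref{eq:vc} counts the vectors lying in a Boolean combination of a bounded number of coordinate half-spaces. These sets form a Vapnik--Chervonenkis class. For such a class and $n$ independent observations, the expected supremum of the centred count is $O(\sqrt n)$, by symmetrization and the entropy bound \citep[Sections 2.2, 2.3 and 2.6]{VW96}. This proves \eqref{eq:vc}.

For \eqref{eq:chain}, note that $\Xi_i(X_i\,\cdot)$ jumps in a given interval of length $t$ with probability at most $Bt$. Let $j_0$ be the largest integer with $4^{j_0}\le n\ell$. For $0\le j\le j_0$, let grid $j$ consist of the multiples of $\ell2^{-j}$ in $[0,1]$, and let $y^{[j]}$ be $y$ with each coordinate rounded down to this grid. Grid $j_0$ contains the others and has at most $n+1$ points. By Bernstein's inequality and a union bound, with probability tending to one,
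\begin{align*}
\Big|\sum_{i\in I}\{\xi_i(y)-\xi_i(y^*)\}\Big|&\le K\log n\,\big\{1+(|I|\,\|y-y^*\|_\infty)^{1/2}\big\},\\
\#\{i\in I:\Xi_i(X_i\,\cdot)\text{ jumps in }E\}&\le K(\log n+|I|\,\ell2^{-j_0}),
\end{align*}
simultaneously for all index intervals $I$, all $y,y^*$ with coordinates in grid $j_0$, and all cells $E$ of that grid.

By monotonicity, $y_i^{[j]}$ changes at most $K2^j$ times. Thus $\{1,\dots,k\}$ splits into at most $K2^j$ intervals, each of length at most $2n2^{-j}$, on which $y_i^{[j]}$ and all coarser roundings are constant. By the first bound, replacing $y_i^{[j]}$ by $y_i^{[j-1]}$ changes the sum by at most
\[
K2^j\log n\,\{1+(n\ell4^{-j})^{1/2}\}\le K\sqrt{n\ell}\,\log n.
\]
The same bound holds for replacing $y_i^{[0]}$ by $x^{[j_0]}$. By the second bound and the bound on jump probabilities, replacing $y_i$ by $y_i^{[j_0]}$, or $x$ by $x^{[j_0]}$, costs at most
\[
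K2^{j_0}(\log n+n\ell4^{-j_0})\le K\sqrt{n\ell}\,\log n.
\]
There are $O(\log n)$ replacements in all.
\end{proof}

\begin{lemma}{\bf (Exponential growth).}\label{le:growth}
The survey reaches $n$ recruits with probability tending to one. Moreover $m/n\to e^{-\alpha A}$ in probability, and
\[
\max_{i\le m}\,\sup_{0\le t\le A}|R(t_i+t)-ie^{\alpha t}|=o_\Pp(n).
\]
\end{lemma}

\begin{proof}
For large $n$ we have $\chi(\beta R)\ge1-\delta$ throughout the survey. Let $Y_i=\Xi_i\{X_i(1-\delta)\}$, and let $Y_0$ be the sum of the corresponding variables over the seeds. Then $Y_0\to\infty$ in probability. If the survey ends with $k<n$ recruits, then $\sum_{i=1}^k(Y_i-1)\le-Y_0$. The $Y_i$, $i\ge1$, are independent, lie in $[0,C]$, and have means at least $1+c$ for some fixed $c>0$ and all large $n$. By Hoeffding's inequality, the probability that one of these partial sums is at most $-v<0$ is bounded by $\sum_{k\ge1}\exp\{-2(ck+v)^2/(kC^2)\}$. This tends to zero as $v\to\infty$, which proves the first claim.

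For $t\le t_n$,
\[
R(t)=O(s)+\sum_{i\le R(t)}\Xi_i\big[X_i\Lambda_i\{(t-t_i)\wedge A\}\big].
\]
The arguments $\Lambda_i\{(t-t_i)\wedge A\}$ are nonincreasing in $i$. Also $\tau_i=O(\delta)$ and $|\Lambda_i-F|\le\delta$. Lemma~\ref{le:chain} with $\ell=1$ therefore gives, uniformly in $t\le t_n$,
\[
R(t)=\sum_{i\le R(t)}M\{(t-t_i)\wedge A\}+o_\Pp(n)=\int_0^AR(t-a)\,dM(a)+o_\Pp(n).
\]
So the nonincreasing function $x\mapsto R(t_n-x)/n$, from $[0,\infty)$ to $[0,1]$, satisfies
\begin{equation}\label{eq:renew}
y(0)=1,\qquad y(x)=\int_0^Ay(x+a)\,dM(a)
\end{equation}
up to a uniform error $o_\Pp(1)$.

The only exact solution of this kind is $e^{-\alpha x}$. This is a case of a theorem of \citet{LR82}, and here is a direct proof. The function $g(x)=e^{\alpha x}y(x)$ is harmonic for the random walk $\Sigma_k$ with step law $e^{-\alpha a}dM(a)$. Start the walk at zero and stop it when it first passes $x$. It stops in $[x,x+A]$, so monotonicity of $y$ gives $1=g(0)\ge e^{-\alpha A}g(x+A)$. Hence $g$ is bounded. The steps are bounded and have a density, so the central limit theorem holds in total variation. It follows that $g(x)-g(0)=\E g(x+\Sigma_k)-\E g(\Sigma_k)\to0$, and $g\equiv1$.

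By Helly's theorem and bounded convergence, nonincreasing functions that satisfy \eqref{eq:renew} with errors tending to zero converge pointwise to $e^{-\alpha x}$. Monotonicity makes the convergence uniform. Thus $\sup_{t\le t_n}|R(t)/n-e^{\alpha(t-t_n)}|=o_\Pp(1)$. The remaining claims follow by evaluating at $t_n-A$, $t_i$ and $t_i+t$.
\end{proof}

At the true parameter, $I_i-p_i$ equals $\xi_i$ evaluated at $(\Lambda_i(a),\Lambda_i(b),\Lambda_i(A))$. Since $\sqrt\delta\log^2n\to0$, Lemma~\ref{le:chain} with $\ell=\delta$ gives $\Delta(\beta,\eta)=O_\Pp(\sqrt n)$. The true parameter is a candidate for large $n$, so $\Delta(\tilde\beta,\tilde\eta)=O_\Pp(\sqrt n)$ as well. Write $D_i(\omega)=p_i(\omega;\tilde\beta,\tilde\eta)-p_i(\omega;\beta,\eta)$. The $c_i$ are monotone and bounded, so summation by parts gives
\begin{equation}\label{eq:fit}
\sup_\omega\Big|\sum_{i\le m}D_i(\omega)\Big|+\sup_\omega\Big|\sum_{i\le m}c_iD_i(\omega)\Big|=O_\Pp(\sqrt n).
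\end{equation}
Under full compliance this also holds for the restricted fit.

\begin{lemma}{\bf (Expansion of the fitted values).}\label{le:expand}
Uniformly over $\omega$, $i\le m$ and candidates $(\beta^*,\eta^*)\in[0,\delta/n]\times\mathcal H$, we have $|\partial_\beta p_i|\le Kn$ and $|\partial_\beta^2p_i|\le Kn^2$, and
\[
p_i(\omega;\beta^*,\eta^*)=p(\omega;\eta^*)+O(\delta),\qquad
\sum_{i\le m}c_i\,p_i(\omega;\beta^*,\eta^*)=\frac{\beta^*m^2}{12}\{\dot p(\omega;\eta^*)+o_\Pp(1)\}.
\]
\end{lemma}

\begin{proof}
For $z_1\le z_2\le z_3$, the function $\E H\{\Xi(z_1),\Xi(z_2),\Xi(z_3)\}$ is a combination of $1,e^{-z_1},e^{-z_2},e^{-z_3}$ whose coefficients are polynomials in $(\pi,z_1,z_2,z_3)$. Thus $\Phi$ and its first two derivatives in $(\tau,x)$ are uniformly bounded for $\tau\le1$. They are also jointly continuous in $(Q,\nu,\pi,\tau,x)$, with the weak topology on measures. The $j$th derivatives of $\tau_i$ and $\Lambda_i(a)$ in $\beta$ are $O(n^j)$ for $j=1,2$. This gives the derivative bounds and the first expansion.

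At $\beta=0$ we have $\partial_\beta\tau_i=i$ and, by Lemma~\ref{le:growth},
\[
\partial_\beta\Lambda_i(a)=-\mu^*\int_0^aR(t_i+t)\,dF^*(t)=-i\mu^*J^*(a)+o_\Pp(n)
\]
uniformly. Taylor's formula gives $p_i=p+\beta^*\{i\dot p+o_\Pp(n)+O(n\delta)\}$. Finally, $\sum c_i=0$ and $\sum ic_i=(m^2-1)/12$.
\end{proof}

\section{Proofs of Proposition \ref{pr:id} and Theorem \ref{th:cons}}

\begin{proof}[Proof of Proposition \ref{pr:id}]
By compactness and Helly's theorem, it suffices to treat a subsequence along which $(Q_k,\nu_k,\pi_k,r_k^*,r_k)\to(Q^*,\nu^*,\pi^*,r^*,r)$ and $F_k\to F^*$ pointwise. Stars mark quantities computed from this limit. We have $\pi^*\E^*h(X)\ge1$, so $\pi^*>0$ and $X$ is not almost surely zero. We must show that $r^*/\E^*W^{-1}=r/\E W^{-1}$.

We use two statistics, $Z(a)$ and $Z(a)\{Z(A)-Z(b)\}$, each of which is a multiple of an admissible $H$. Write $\E_\tau$ for expectation with $W\sim Q_\tau$. The corresponding functions $\Phi$ are
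\[
\Phi_1(\tau,x_1)=\pi\,\E_\tau h(Xx_1),\qquad
\Phi_2(\tau,x_1,x_2,x_3)=x_1\,g(\tau,x_2,x_3),
\]
where
\[
g(\tau,x_2,x_3)=\pi^2\int_{x_2}^{x_3}\E_\tau\big[X^2\,\Pp\{\Poi(Xx)\le C-2\mid X\}\big]\,dx.
\]
The formula for $\Phi_2$ is Mecke's formula for pairs of Poisson points. Two points at $z<z^*$ are both among the first $C$ exactly when at most $C-2$ other points precede $z^*$.

\textit{The delay law.} The first hypothesis gives $\Phi_1^*\{0,F^*(a)\}=\Phi_1\{0,F(a)\}$. Both $\Phi_1^*(0,\cdot)$ and $\Phi_1(0,\cdot)$ are continuous and strictly increasing, and $F$ maps $[0,A]$ onto $[0,1]$. Hence $F^*=\phi\circ F$ for a continuous strictly increasing $\phi$, and taking $a=A$ shows that $\phi(1)=1$. If $0<F(b)<1$, then $g\{0,F(b),1\}>0$ because $C\ge2$. Taking ratios of the second statistic gives
\[
F^*(a)/F^*(b)=F(a)/F(b),\qquad a\le b.
\]
Letting $F(b)\uparrow1$ shows that $F^*=F$. Therefore $F_k\to F$ uniformly, $\dot p(\omega;\eta_k)\to\dot p(\omega;\eta^*)$, and the second hypothesis becomes
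\begin{equation}\label{eq:trend}
r^*\dot p(\omega;\eta^*)=r\,\dot p(\omega;\eta).
\end{equation}

\textit{The loss probability and the law of $X$.} The functions $\Phi_1(0,x)$ and $g(0,x,1)$ now agree with their starred versions for $0<x<1$. Direct differentiation gives
\[
\partial_x^2\Phi_1(0,x)=-\frac{\pi x^{C-1}}{(C-1)!}\E(X^{C+1}e^{-xX}),\qquad
\partial_x^2g(0,x,1)=\frac{\pi^2x^{C-2}}{(C-2)!}\E(X^{C+1}e^{-xX}).
\]
The ratio of these expressions shows that $\pi^*=\pi$. A finite measure on $[0,B]$ is determined by its Laplace transform on an interval. Hence
\begin{equation}\label{eq:mom}
\E^*X^z=\E X^z>0\qquad\text{for all real }z\ge C+1.
\end{equation}

\textit{The shortening of delays.} Choose $a,b$ with $0<F(a)<F(b)<1$. Since $\Phi_2$ is proportional to $x_1$,
\[
\frac{\dot p_2(a,b)}{p_2(a,b)}-\frac{\dot p_2(b,b)}{p_2(b,b)}=\mu\Big\{\frac{J(b)}{F(b)}-\frac{J(a)}{F(a)}\Big\}.
\]
The term in braces is positive because $\alpha>0$, and it is the same for $\eta$ and $\eta^*$. So \eqref{eq:trend} gives $r^*\mu^*=r\mu$.

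\textit{The selection of weights.} With $x=F(a)$, the trend of the first statistic is
\[
r\,\dot p_1(a)=-\pi r\,\E\{Wh(Xx)\}+r\mu\,\{\Phi_1(0,x)-J(a)\,\partial_x\Phi_1(0,x)\}.
\]
The last term equals its starred version. By \eqref{eq:trend}, $r^*\E^*\{Wh(Xx)\}=r\,\E\{Wh(Xx)\}$ on $[0,1]$. Differentiating twice and using uniqueness of Laplace transforms again, we get $r^*\E^*(WX^z)=r\,\E(WX^z)$ for $z\ge C+1$. Divide by \eqref{eq:mom} and use the independence of $V$ and $W$, as in \eqref{eq:mellin}:
\[
r^*\,\frac{\E^*W^{z+1}}{\E^*W^z}=r\,\frac{\E W^{z+1}}{\E W^z},\qquad z\ge C+1.
\]
Since $W\in[1/B,B]$, both sides are real analytic on $\mathbb R$. They therefore agree at $z=-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cons}]
First suppose only that the conditions of Appendix~\ref{app:lemmas} hold. By Proposition~\ref{pr:tv} we may argue in the working model. Lemma~\ref{le:expand} and \eqref{eq:fit} give $\sup_\omega|p(\omega;\tilde\eta)-p(\omega;\eta)|=o_\Pp(1)$ and
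\[
\sup_\omega|\tilde\beta\,\dot p(\omega;\tilde\eta)-\beta\,\dot p(\omega;\eta)|=o_\Pp(\tilde\beta+\beta)+O_\Pp(n^{-3/2}).
\]
Let $z_n\to\infty$ be arbitrary, and put $v_n=\tilde\beta+\beta+z_nn^{-3/2}$. With $r^*=\tilde\beta/v_n$ and $r=\beta/v_n$, both hypotheses of Proposition~\ref{pr:id} hold in probability, uniformly in $\omega$. Since that proposition applies to every deterministic sequence, its conclusion holds in probability. Thus $1/\tilde N_n-1/N=o_\Pp(v_n)$. As $\tilde\beta\le B/\tilde N_n$ and $\beta\le B/N$, we may rearrange to obtain
\begin{equation}\label{eq:key}
1/\tilde N_n-1/N=o_\Pp(1/N+z_nn^{-3/2}).
\end{equation}
When $n^{3/2}/N\to\infty$, the choice $z_n=n^{3/2}/N$ shows that $\tilde N_n/N\to1$ in probability.

Now let $n\le N$ be as in the theorem. The conditions of Appendix~\ref{app:lemmas} always hold for $n'$, and they hold for $n$ when $N>n^{6/5}$. By passing to subsequences it suffices to consider three cases. If $N\le n^{6/5}$, then $\tilde N_{n'}$ is consistent, and so it is selected with probability tending to one. If $n^{6/5}<N\le n^{4/3}$, both estimators are consistent. If $N>n^{4/3}$, then \eqref{eq:key} for $n'$, with $z_n=\log n$, gives $1/\tilde N_{n'}=O_\Pp(n^{-4/3})$. In this case the consistent estimator $\tilde N_n$ is selected with probability tending to one.
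\end{proof}

\section{Proof of Theorem \ref{th:clt}}

Ignore ties to seeds for the moment. One member is isolated with probability $\int e^{-w}dP+O(1/N)$, and two given members are both isolated with probability $(\int e^{-w}dP)^2+O(1/N)$. The seeds have $O_\Pp(s)$ ties. Chebyshev's inequality gives
\begin{equation}\label{eq:nplus}
N_+=N\int(1-e^{-w})\,dP+O_\Pp(\sqrt N)=L\int_0^1\psi+O_\Pp(\sqrt N).
\end{equation}
So $1/N_+$ differs from $\theta=\beta/\int_0^1\psi$ by $O_\Pp(N^{-3/2})=o_\Pp(n^{-3/2})$. It suffices to prove the theorem for $\theta$, and by Proposition~\ref{pr:tv} we may use the working model.

The indicators of $\{Z_i(a)=0\}$ and $\{Z_i(a)=Z_i(A)=1\}$ have fitted values
\[
p_{i0}(a)=\frac{\psi\{\tau_i+\Lambda_i(a)\}}{\psi(\tau_i)},\qquad
p_{i1}(a)=-\frac{\Lambda_i(a)\,\psi'\{\tau_i+\Lambda_i(A)\}}{\psi(\tau_i)}.
\]
At $\beta=0$ these reduce to $\bar p_0(a)=\psi\{F(a)\}$ and $\bar p_1(a)=q_1F(a)$. Differentiation shows that $\Gamma(\eta)=\sum c_i\,\partial_\beta p_{i0}(A;0,\eta)$, and Lemma~\ref{le:growth} gives
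\begin{equation}\label{eq:gamma}
\Gamma(\eta)=\frac{m^2}{12}\{\gamma+o_\Pp(1)\}.
\end{equation}
Here $\gamma>0$, because $\mu\ge\E h(W)>1$ and $J(A)\ge1$. Using supremum norms on $[0,A]$ for functions of $a$ and on $[0,1]$ for $\psi$, put
\[
e=n|\tilde\beta-\beta|,\quad
\zeta=\max_{k=0,1}\|\bar p_k(\cdot;\tilde\eta)-\bar p_k(\cdot;\eta)\|,\quad
d=\|\tilde F-F\|+\max_{0\le j\le2}\|\tilde\psi^{(j)}-\psi^{(j)}\|.
\]

\textit{Recovering the nuisance parameter.} The form of $\bar p_1$ gives $|\tilde q_1-q_1|\le\zeta$ and $\|\tilde F-F\|\le2\zeta/q_1$. The form of $\bar p_0$ then gives $\|\tilde\psi-\psi\|\le K\zeta$, since $F$ is onto $[0,1]$. Consider the Taylor polynomial of $\tilde\psi-\psi$ at zero of degree $k=\lceil\log n\rceil$. It approximates this function and its first two derivatives on $[0,1]$ within $2B^{k+1}/(k-1)!$, which is at most $1/n$ for large $n$. Markov's inequality states that $\|u'\|\le2k^2\|u\|$ for polynomials $u$ of degree at most $k$ on $[0,1]$. Applying it twice,
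\begin{equation}\label{eq:interp}
d\le K(\zeta+1/n)\log^4n.
\end{equation}

\textit{Sensitivity of the fitted trend.} We claim that for $k=0,1$ and $0\le\beta^*\le\delta/n$,
\begin{equation}\label{eq:lip}
|\partial_\beta p_{ik}(a;\beta^*,\tilde\eta)-\partial_\beta p_{ik}(a;\beta^*,\eta)|\le Knd.
\end{equation}
On $[0,\delta]$, the functions $\sigma$, $\chi$ and $\chi'$ change by at most $Kd$ when $\eta$ is replaced by $\tilde\eta$. Thus $\tau_i$ and $\Lambda_i(a)$ change by at most $Kd$, while
\[
\partial_\beta\tau_i=i/\chi(\beta^*i),\qquad
\partial_\beta\Lambda_i(a)=\int_0^aR(t_i+t)\,\chi'\{\beta^*R(t_i+t)\}\,dF(t)
\]
change by at most $Knd$. The change of $F$ is handled by integration by parts: because $R$ is monotone, the integrands in $\Lambda_i$ and $\partial_\beta\Lambda_i$ have supremum and total variation at most $K$ and $Kn$ respectively. It remains to compare $\tilde\psi^{(j)}$ and $\psi^{(j)}$, $j\le2$, at their respective arguments. Each $\tilde\psi^{(j)}$ is Lipschitz with constant at most $B^3$, so it is enough that the arguments under $\eta$ lie in $[0,1]$. They do, because $\tau_i+\Lambda_i(a)\le(\sigma+\chi)(\beta^*i)$, and at zero $\sigma+\chi$ has value $1$ and derivative $1-\mu<0$. This proves \eqref{eq:lip}.

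Integrate \eqref{eq:lip} over $[0,\tilde\beta]$ and use $|\partial^2_\beta p_{ik}|\le Kn^2$. This gives
\begin{multline}\label{eq:decomp}
p_{ik}(a;\tilde\beta,\tilde\eta)-p_{ik}(a;\beta,\eta)\\
=\bar p_k(a;\tilde\eta)-\bar p_k(a;\eta)+(\tilde\beta-\beta)\,\partial_\beta p_{ik}(a;0,\eta)+O\{\delta(d+e)\}.
\end{multline}

\textit{Rates for the initial fit.} Averaging \eqref{eq:decomp} over $i\le m$ and using \eqref{eq:fit}, we find $\zeta\le O_\Pp(n^{-1/2})+K(e+\delta d)$. Next take $k=0$ and $a=A$, multiply by $c_i$ and sum. The terms $\bar p_0$ cancel because $\sum c_i=0$. By \eqref{eq:fit} and \eqref{eq:gamma}, $e\le O_\Pp(n^{-1/2})+K\delta(d+e)$ with probability tending to one. Since $\delta\log^4n\to0$, these two inequalities and \eqref{eq:interp} yield
\[
e=O_\Pp(n^{-1/2}),\qquad d=O_\Pp(n^{-1/2}\log^4n),\qquad\delta(d+e)=o_\Pp(n^{-1/2}).
\]

\textit{The Newton step.} By \eqref{eq:decomp},
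\[
T(\tilde\beta,\tilde\eta)=T(\beta,\eta)-(\tilde\beta-\beta)\Gamma(\eta)+o_\Pp(\sqrt n).
\]
By \eqref{eq:lip} and \eqref{eq:gamma}, $\Gamma(\tilde\eta)/\Gamma(\eta)\to1$ in probability. Also $\beta d\le\delta d/n=o_\Pp(n^{-3/2})$. Therefore
\[
\hat\theta-\theta=\frac{T(\beta,\eta)}{\Gamma(\eta)\int_0^1\psi}+o_\Pp(n^{-3/2}).
\]
By \eqref{eq:chain} with $\ell=\delta$ and summation by parts, $T(\beta,\eta)=\sum_{i\le m}c_i\varepsilon_i+o_\Pp(\sqrt n)$, where $\varepsilon_i$ is $\one\{\Xi_i(W_i)=0\}$ minus its mean. The $\varepsilon_i$ are bounded and independent, and their variances tend to $q_0(1-q_0)>0$ uniformly in $i$. Apply Kolmogorov's inequality to the partial sums of $\varepsilon_i$ and $i\varepsilon_i$. Together with Lemma~\ref{le:growth}, it shows that replacing $m$ by $\lfloor ne^{-\alpha A}\rfloor$, both in the range of summation and in $c_i$, changes the sum by $o_\Pp(\sqrt n)$. Since $\sum c_i^2\sim m/12$, Lindeberg's theorem gives
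\[
T(\beta,\eta)\big/\{m\,q_0(1-q_0)/12\}^{1/2}\xrightarrow{\ \mathcal D\ }\mathcal N(0,1).
\]
Both limits in the theorem now follow from $d=o_\Pp(1)$, \eqref{eq:gamma} and Lemma~\ref{le:growth}. \qed

\section{Proofs of Theorems \ref{th:lower} and \ref{th:counts}}

\begin{proof}[Proof of Theorem \ref{th:lower}]
By Proposition~\ref{pr:tv} it suffices to compare the working models, whose parameters satisfy $|\beta-\beta^*|\le B|1/N-1/N^*|$. Reveal all $(W_i,V_i)$ and all hand-overs, which can only increase the divergence. By \eqref{eq:klq}, the weights contribute at most $Kn^3(\beta-\beta^*)^2$. Given the weights and efforts, the intensities have ratio
\[
\chi(\beta R)/\chi(\beta^*R)=1+O(n|\beta-\beta^*|),
\]
and the total integrated intensity is at most $B(n+s)$. By \eqref{eq:klp}, the hand-overs also contribute at most $Kn^3(\beta-\beta^*)^2$. Pinsker's inequality gives the stated bound.

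In both (i) and (ii), the bound is at most $1/2+o(1)$ for small $\epsilon$. The targets differ by a factor tending to $1+\epsilon$ in (i). In (ii) they differ by a quantity of exact order $n^{-3/2}$, by \eqref{eq:nplus}. An estimator with the stated accuracy would therefore give a test whose two error probabilities tend to zero, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:counts}]
Choose an integer $k>1/\epsilon$. On the interval where $P$, and hence $Q$, dominates a multiple of Lebesgue measure, the functions
\[
w^j\ \ (0\le j\le k),\qquad w^je^{-w}\ \ (-1\le j\le k+C),\qquad w^{-1}
\]
are linearly independent. Let $u$ be the residual of $w^{-1}$ after orthogonal projection on the others in $L^2$ of this interval. Then $u$ is bounded and $\int u(w)w^{-1}dw>0$. For small $c>0$, the measure $Q^*(dw)=Q(dw)+c\,u(w)\,dw$ is a probability law. Put
\[
P^*(dw)\propto w^{-1}Q^*(dw),\qquad\kappa=\E^*W^{-1}/\E W^{-1}>1.
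\]
The size $\lfloor\kappa N\rfloor$ then gives $\beta^*=\beta\{1+O(1/N)\}$. The derivatives of $\psi$ and $\psi^*$ agree up to order $k$ at zero and up to order $k+C$ at one. In particular $\E^*h(W)=\E h(W)>1$. Moreover, $\sigma^*(y)-\sigma(y)$ and $\chi^*(y)-\chi(y)$ are $O(y^k)$.

By Proposition~\ref{pr:tv} for this design, we may compare the working models. Suppose that the turn of recruit $i$ starts when there are $R$ recruits, and put $x=\chi(\beta R)$. The weight $W_i$ is independent of the earlier turns, and the number of recruits rises by at most $C$ during the turn. Given the past, the count from this turn is therefore within $O(1/N)$ in total variation of $\min\{C,\Poi(W_ix)\}$, apart from truncation at the target $n$. This variable takes a value $j<C$ with probability
\[
\frac{x^j\,|\psi^{(j)}(\tau_i+x)|}{j!\,\psi(\tau_i)}.
\]
Here $\tau_i=O(n/N)$ and $\tau_i+x=1+O(n/N)$. Given the same past, the two conditional laws thus differ by $O\{(n/N)^k+1/N\}$ in total variation. The same bound holds for the turns of the seeds. Coupling the at most $n+s$ turns one at a time bounds the total distance by
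\[
O\{n(n/N)^k+n/N\}=o(1).
\]
The ratio of the two sizes tends to $\kappa>1$. By \eqref{eq:nplus}, the ratio of the two values of $N_+$ tends to $\E^*\{(1-e^{-W})/W\}/\E\{(1-e^{-W})/W\}$. This also exceeds one, because $u$ is orthogonal to $e^{-w}/w$. No estimator of either quantity can be consistent under both populations.
\end{proof}

\end{document}
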